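\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FME}{\textsc{FairMaxEntropy}}
\DeclareMathOperator{\ri}{ri}

\title{A Short Convergence Proof for Maximum-Entropy Sortition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The members of a citizens' assembly are drawn by a lottery that must respect quotas and, often, prescribed selection probabilities. De Azevedo and G\"olz compute the maximum-entropy lottery of this kind by stochastic gradient descent. They prove that the last of $T$ iterates meets the prescribed probabilities up to an expected squared error of $O(1/\sqrt T)$.

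We give a self-contained proof of this theorem that needs no last-iterate theory. It shows that one potential, the hyperbolic cosine of the scaled distance to the optimal weights, contracts at every step up to a noise term. The proof covers the original step sizes, with or without projection, and gives the rate $O(1/T)$ for other step sizes.
\end{abstract}

\section{Introduction}

A citizens' assembly owes much of its standing to the lottery that picks its members. This lottery, called \emph{sortition}, draws a panel from a pool of volunteers subject to demographic quotas, and organizers often also wish to control each volunteer's chance of being drawn~\cite{FGG}. Among the many lotteries that meet both requirements, de Azevedo and G\"olz~\cite{AG} propose using the one of largest entropy. Their algorithm \FME{} looks for it by a feedback rule. It gives each volunteer a weight, samples panels according to these weights, and shifts weight from those who appear too often to those who appear too rarely.

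Their main guarantee~\cite[Sec.~4]{AG} says that the final lottery has maximum entropy for its own selection probabilities, and that these approach the targets at rate $O(1/\sqrt T)$. The proof combines four outside results: convex duality, a bound on the dual optimum~\cite{SV}, a smoothness estimate~\cite{BLNW}, and the last-iterate theorem of Jain, Nagaraj, and Netrapalli~\cite{JNN}. The last of these carries most of the difficulty. It finds a good iterate by averaging and then passes the guarantee to the final iterate through logarithmically many phases.

We therefore ask: \emph{Can one see from a single step of the feedback rule why it converges?} We show that one can, and the resulting proof has three advantages:
\begin{itemize}
\item It is \textbf{a one-step argument}. It never averages iterates, compares them with earlier ones, divides time into phases, or estimates the optimality gap.
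\item It is \textbf{self-contained}, using only calculus and elementary probability.
\item It is \textbf{insensitive to the shape of the schedule}. Only the largest step and the sum of the steps matter.
\end{itemize}

\subsection{Our Techniques and Results}

The expected update pulls the weights toward their optimal values. This pull is proportional to the distance near the optimum but levels off far from it, so the squared distance does not contract at a uniform rate. A one-line calculation bounds the pull from below by a multiple of $1-e^{-s}$, where $s$ is the scaled distance (Proposition~\ref{prp:pull}). The potential $\cosh s-1$ fits this profile, because its derivative $\sinh s$ satisfies
\begin{equation}\label{eq:fit}
(1-e^{-s})\sinh s=(1+e^{-s})(\cosh s-1)\ge \cosh s-1 .
\end{equation}
So the potential does contract (Proposition~\ref{prp:step}), and unrolling a linear recursion proves the theorem (Theorem~\ref{thm:main}).

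Section~\ref{sec:further} contains two supplements that the proof does not need. The first reads off the rate $O(1/T)$ from the same recursion. The second concerns the hidden constant. The theorem fixes the instance, and our constant can be exponential in the panel size, whereas tracing the original proof gives a polynomial one. We recover that polynomial bound too, by a separate short argument.

\subsection{Related Work}

The algorithm and the theorem are due to de Azevedo and G\"olz~\cite{AG}. A later version of their paper~\cite{AG2} announces the rate $O(1/T)$, so we claim no novelty for that rate. We have not seen its proof, and our comparisons refer to~\cite{AG}. The line by which we bound the optimal weights is essentially the argument of Singh and Vishnoi~\cite{SV}.

Shorter last-iterate analyses than that of~\cite{JNN} are now available, notably for linearly decaying steps~\cite{ZG,DCMM,LZ}. They shorten one link of the original proof, but they still relate the last iterate to the whole trajectory, and they leave the other links in place. Tamizholi, Chandak, and Singh~\cite{TCS} bound the last gradient directly by restarting noiseless trajectories, at the cost of logarithmic factors. One can also force the iterates into a ball, where the textbook recursion for strongly convex functions applies. This requires knowing a valid radius in advance and does not cover the unprojected algorithm. Our proof obtains a recursion of the same form without confining the iterates.

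The closest work in method is that of Gadat and Panloup~\cite[Thm.~3]{GP}. They obtain a mean squared error of the order of the step size from potentials $f^pe^{\varphi(f)}$ built on the objective $f$. They assume polynomially decaying steps, conditions on the Hessian, and a \L{}ojasiewicz-type inequality. Exponential potentials for processes with bounded drift are classical~\cite{Hajek} and have other uses in stochastic approximation~\cite{LWY}. We borrow the hyperbolic cosine of a norm from martingale inequalities~\cite{Pinelis} and the chord bound from Hoeffding~\cite{Hoeffding}. Our contribution is to combine these devices with the explicit pull of Proposition~\ref{prp:pull}, which makes the general theory unnecessary here.

\section{Preliminaries}

\noindent\textbf{Sortition.}
An instance determines a nonempty family $\calP$ of \emph{panels}, each a set of $k\ge1$ out of $n$ pool members. We use nothing else about the quotas. Let $\one_P\in\{0,1\}^n$ be the indicator vector of $P$. A distribution $\lambda$ on $\calP$ has \emph{selection probabilities} $\pi_\lambda=\sum_P\lambda(P)\one_P$ and \emph{entropy} $H(\lambda)=-\sum_P\lambda(P)\log\lambda(P)$. The vectors $\pi_\lambda$ form a polytope $\calM$, and we fix a target $\pi$ in its relative interior $\ri(\calM)$.\medskip

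\noindent\textbf{Convex analysis.}
All norms are Euclidean. Put $a_P=\one_P-\pi$ and $G=\sqrt{2k}$, so that $\norm{a_P}^2\le\norm{\one_P}^2+\norm{\pi}^2\le G^2$. Let $L$ be the span of the $a_P$. Since $\pi\in\ri(\calM)$, the convex hull of the $a_P$ contains a ball of $L$ around $0$ of some radius $\eta\in(0,1]$. Hence
\begin{equation}\label{eq:interior}
\max_{P\in\calP}\ip{x}{a_P}\ge\eta\norm{x}\qquad\text{for all }x\in L .
\end{equation}
For weights $\theta\in\R^n$, define
\[
d(\theta)=\log\sum_{P}e^{\ip{\theta}{a_P}},\qquad
\lambda_\theta(P)=e^{\ip{\theta}{a_P}-d(\theta)},\qquad
g(\theta)=\sum_P\lambda_\theta(P)\,a_P=\pi_{\lambda_\theta}-\pi .
\]
Here $d$ is the dual objective of~\cite{AG}, and $g=\nabla d$ takes values in $L$. The Jacobian of $g$ is the covariance matrix of $\one_P$ under $\lambda_\theta$, whose eigenvalues lie in $[0,k]$ because $\norm{\one_P}^2=k$. Thus $d$ is convex and $g$ is $k$-Lipschitz.

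By~\eqref{eq:interior}, $d(\theta)\ge\eta\norm{\theta}$ on $L$. So $d$ attains its minimum over $L$ at some $\theta^*$, and $\norm{\theta^*}\le R:=d(0)/\eta=\log|\calP|/\eta$. The gradient $g(\theta^*)$ both lies in $L$ and is orthogonal to $L$, so $g(\theta^*)=0$. We write $\rho=\min_P\lambda_{\theta^*}(P)>0$.

\section{\FME: Convergence One Step at a Time}\label{sec:main}

\noindent\textbf{Selection algorithm.}
\FME{} starts at $\theta_1=0$. In iteration $t$, it draws one or more fresh panels from $\lambda_{\theta_t}$, lets $\hat g_t$ be the average of their vectors $a_P$, and sets
\[
\theta_{t+1}=\Pi(\theta_t-\gamma_t\hat g_t).
\]
Its output is $\lambda_{\theta_T}$. As in~\cite{AG}, the sampler is an oracle. The map $\Pi$ is either the identity or, since~\cite{JNN} is stated for a bounded domain, the projection onto a ball around $0$ of radius at least $R$. In both cases the iterates stay in $L$, and $\Pi$ does not increase the distance to $\theta^*$. Given the past, $\hat g_t$ has mean $g(\theta_t)$ and norm at most $G$.

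The step sizes are those of~\cite{JNN}. For a constant $C>0$, they are $\gamma_t=C2^{-i}/\sqrt T$, where $i\le\lceil\log_2T\rceil$ is the largest integer with $T+1-t\le\lceil T2^{-i}\rceil$. In particular, the first $\lfloor T/2\rfloor$ steps equal $C/\sqrt T$, and the others are no larger. We use only that, for $T\ge2$,
\begin{equation}\label{eq:steps}
\max_t\gamma_t\le \frac{C}{\sqrt T}\qquad\text{and}\qquad\sum_{t<T}\gamma_t\ge \frac{C\sqrt T}{3}.
\end{equation}

\noindent\textbf{The pull toward the optimum.}
We first measure how strongly the expected update points at $\theta^*$.

\begin{proposition}\label{prp:pull}
For $x\in L$ and $s=\eta\norm{x}$, we have $\ip{x}{g(\theta^*+x)}\ge\rho\,s\,(1-e^{-s})$.
\end{proposition}

\begin{proof}
Draw $P$ from $\lambda_{\theta^*}$ and let $Y=\ip{x}{a_P}$. Then $\E Y=\ip{x}{g(\theta^*)}=0$, and the largest value $m$ of $Y$ is at least $s$ by~\eqref{eq:interior}. The distribution $\lambda_{\theta^*+x}$ is $\lambda_{\theta^*}$ reweighted by $e^Y$, so
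\[
\ip{x}{g(\theta^*+x)}=\frac{\E[Ye^Y]}{\E[e^Y]}=\frac{\E[Y(e^Y-1)]}{\E[e^Y]}\ge\frac{\rho\,m\,(e^m-1)}{e^m}\ge\rho\,s\,(1-e^{-s}).
\]
The first inequality holds because $Y(e^Y-1)$ is never negative and $Y=m$ with probability at least $\rho$.
\end{proof}

\noindent\textbf{A contracting potential.}
Let $\Phi(\theta)=\cosh(\eta\norm{\theta-\theta^*})-1$, $u_t=\E\,\Phi(\theta_t)$, and $c=\rho\eta^2/2$.

\begin{proposition}\label{prp:step}
If $0\le\gamma_t\le\rho/(4k)$, then $u_{t+1}\le(1-c\gamma_t)\,u_t+2k\gamma_t^2$.
\end{proposition}

\begin{proof}
Condition on $\theta_t$. Put $x=\theta_t-\theta^*$, $s=\eta\norm{x}$, $b=\eta G\gamma_t$, and $\tau=\ip{x}{\hat g_t}/(G\norm{x})\in[-1,1]$, with $\tau=0$ if $x=0$. Expanding the square gives
\[
\eta^2\norm{\theta_{t+1}-\theta^*}^2\le s^2-2sb\tau+b^2=\tfrac{1+\tau}{2}(s-b)^2+\tfrac{1-\tau}{2}(s+b)^2 .
\]
The function $\cosh\sqrt z=\sum_j z^j/(2j)!$ is increasing and convex for $z\ge0$. Therefore
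\[
1+\Phi(\theta_{t+1})\le\tfrac{1+\tau}{2}\cosh(s-b)+\tfrac{1-\tau}{2}\cosh(s+b)=\cosh s\cosh b-\tau\sinh s\sinh b .
\]
Proposition~\ref{prp:pull} gives $\E[\tau\mid\theta_t]\ge(\rho\eta/G)(1-e^{-s})$. By~\eqref{eq:fit} and $\sinh b\ge b$, the subtracted term thus has mean at least $(\rho\eta/G)\,b\,\Phi(\theta_t)=2c\gamma_t\Phi(\theta_t)$. Moreover, $\cosh b\le1+b^2$ since $b\le1$. Hence
\[
\E[\Phi(\theta_{t+1})\mid\theta_t]\le(1+b^2-2c\gamma_t)\,\Phi(\theta_t)+b^2 .
\]
Finally, $b^2=2k\eta^2\gamma_t^2$ is at most $c\gamma_t$ and at most $2k\gamma_t^2$. Taking expectations proves the claim.
\end{proof}

\noindent\textbf{Convergence bounds.}
It remains to unroll this recursion.

\begin{theorem}[de Azevedo and G\"olz]\label{thm:main}
Fix a sortition instance and a target $\pi\in\ri(\calM)$. The output $\lambda=\lambda_{\theta_T}$ of \FME{} has maximum entropy among all distributions on $\calP$ with selection probabilities $\pi_\lambda$, and
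\[
\E\big[\norm{\pi_\lambda-\pi}^2\big]=O(1/\sqrt T).
\]
\end{theorem}

\begin{proof}
The first claim is Gibbs' classical argument. Suppose that $\pi_\nu=\pi_\lambda$. Since $\log\lambda(P)$ is an affine function of $\one_P$, it has the same mean under $\nu$ as under $\lambda$. Summing over the support of $\nu$,
\[
H(\nu)-H(\lambda)=\sum_P\nu(P)\log\frac{\lambda(P)}{\nu(P)}\le\sum_P\big(\lambda(P)-\nu(P)\big)\le0 .
\]

For the second claim, the squared error never exceeds $2k$, so we may assume that $T\ge2$ and $C/\sqrt T\le\rho/(4k)$. Let $B=2kC/(c\sqrt T)$. Then $2k\gamma_t^2\le c\gamma_tB$, and Proposition~\ref{prp:step} gives $u_{t+1}-B\le(1-c\gamma_t)(u_t-B)$. Since $0\le1-c\gamma_t\le e^{-c\gamma_t}$, it follows from~\eqref{eq:steps} that
\[
u_T\le B+\Phi(0)\,e^{-cC\sqrt T/3}=O(1/\sqrt T).
\]
As $g$ is $k$-Lipschitz, $g(\theta^*)=0$, and $s^2\le2(\cosh s-1)$, we conclude that
\begin{equation}\label{eq:error}
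\E\big[\norm{\pi_\lambda-\pi}^2\big]\le k^2\,\E\big[\norm{\theta_T-\theta^*}^2\big]\le\frac{2k^2}{\eta^2}\,u_T ,
\end{equation}
which is $O(1/\sqrt T)$.
\end{proof}

\section{Further Theoretical Properties}\label{sec:further}

\subsection{Other Step Sizes}

The constant step $C/\sqrt T$ satisfies~\eqref{eq:steps}, so Theorem~\ref{thm:main} holds for it as well. Steps tuned to the instance give a faster rate, by a standard induction in the style of Chung~\cite{Chung}.

\begin{corollary}
Let $\gamma_t=\alpha/(t+t_0)$ with $\alpha\ge2/c$ and $t_0\ge4k\alpha/\rho$. Then the output $\lambda$ satisfies $\E[\norm{\pi_\lambda-\pi}^2]=O(1/T)$.
\end{corollary}

\begin{proof}
Let $K=\max\{(1+t_0)u_1,\,2k\alpha^2\}$ and write $q=t+t_0\ge2$. The bound $u_t\le K/q$ holds for $t=1$. If it holds for $t$, then Proposition~\ref{prp:step} gives
\[
u_{t+1}\le\Big(1-\frac2q\Big)\frac Kq+\frac K{q^2}=\frac{K(q-1)}{q^2}\le\frac K{q+1}.
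\]
Now apply~\eqref{eq:error}, which holds for any step sizes.
\end{proof}

\subsection{Dependence on the Instance}

The constants above involve $1/\rho\ge|\calP|$. The statement in~\cite{AG} specifies no constant, but inserting its estimates into~\cite[Thm.~1]{JNN} gives the bound $(8kD^2/C+88k^2C)/\sqrt T$. Here $D\ge k\log(n)/\eta\ge R$ is the diameter of the domain. The next proposition shows that this quantitative form also needs no outside results.

\begin{proposition}\label{prp:poly}
With the step sizes of~\cite{JNN} and $T\ge2$, the output $\lambda$ satisfies
\[
\E\big[\norm{\pi_\lambda-\pi}^2\big]\le\frac{3kR^2/C+84k^2C}{\sqrt T}.
\]
\end{proposition}

The proof, in Appendix~\ref{apx:poly}, replaces the phases of~\cite{JNN} by the choice of a single index.

\section{Conclusion}

\FME{} converges because each of its steps shrinks the same potential, up to an error quadratic in the step size. For a fixed instance, organizers therefore need neither a special schedule nor a bound on the weights to obtain the guarantee. Like the original theorem, our argument requires a target in the relative interior, since otherwise no finite weights attain it.

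\appendix

\section{Deferred Details for Further Theoretical Properties}\label{apx:poly}

The two inequalities in~\eqref{eq:sums} below are standard. The second uses an earlier iterate as the point of comparison, an idea from~\cite{Zhang,SZ} that also appears in~\cite[Lem.~1]{JNN}. Where~\cite{JNN} goes on to pick a best iterate in every phase, we pick one best iterate overall, after charging each iterate for the time that remains.

\begin{proof}[Proof of Proposition~\ref{prp:poly}]
Let $r_t=T+1-t$ and $\beta=CT^{-3/2}$. The schedule is $\gamma_t=\beta y$ with $y=T2^{-i}>1/2$. The choice of $i$ gives $y/2\le r_t\le\lceil y\rceil\le2y$, so
\begin{equation}\label{eq:linear}
\beta r_t/2\le\gamma_t\le2\beta r_t .
\end{equation}

Let $\delta_t=\E\,d(\theta_t)-d(\theta^*)$. Take $z=\theta^*$, or $z=\theta_j$ with $j\le t$. The map $\Pi$ does not increase the distance to $z$, so expanding the square and using the convexity of $d$ gives
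\[
\E\norm{\theta_{t+1}-z}^2\le\E\norm{\theta_t-z}^2-2\gamma_t\,\E[d(\theta_t)-d(z)]+2k\gamma_t^2 .
\]
Summing over $t$, we obtain for every $j\le T$ that
\begin{equation}\label{eq:sums}
\sum_{t=1}^T\gamma_t\delta_t\le\frac{R^2}{2}+k\sum_{t=1}^T\gamma_t^2
\qquad\text{and}\qquad
\sum_{t=j}^T\gamma_t(\delta_t-\delta_j)\le k\sum_{t=j}^T\gamma_t^2 .
\end{equation}
The first inequality and~\eqref{eq:steps} show that $\min_t\delta_t\le(3R^2/(2C)+kC)/\sqrt T$.

Now let $j\in\{1,\dots,T\}$ minimize the deterministic quantity $\delta_j+41k\beta r_j$, and put $r=r_j$. For $t\ge j$, we have $\delta_t-\delta_j\ge41k\beta(r-r_t)\ge0$. Substituting this and~\eqref{eq:linear} into the second inequality of~\eqref{eq:sums} yields
\[
41\sum_{\ell=1}^r\ell(r-\ell)\le8\sum_{\ell=1}^r\ell^2,
\qquad\text{that is,}\qquad 41(r-1)\le8(2r+1).
\]
This forces $r=1$, so $j=T$. Hence
\[
\delta_T\le\min_t\delta_t+41k\beta T\le\frac{3R^2/(2C)+42kC}{\sqrt T}.
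\]

Finally, $g=\nabla d$ is $k$-Lipschitz, so every $\theta\in L$ satisfies
\[
d(\theta^*)\le d\big(\theta-g(\theta)/k\big)\le d(\theta)-\norm{g(\theta)}^2/(2k).
\]
Thus $\E\norm{g(\theta_T)}^2\le2k\delta_T$, which gives the claimed bound.
\end{proof}

\end{document}
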